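# Inference for Monotone Sampling: Optimality without Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

A query over coordinated samples is usually answered by adding one estimate per item. Cohen showed that the L\* estimator is the best monotone choice of this estimate and is 4-competitive among nonnegative choices. These results compare the variances of unbiased, item-by-item estimators. They leave open how much the sample as a whole can certify about the query.

We answer this question for confidence bounds. Applying L\* to the exponential of the item function gives a lower confidence bound that has no tuning parameter and is valid for every monotone sampling scheme, every nonnegative sum aggregate and every sample size. We compare it with valid bounds that may be biased, may combine items nonlinearly, and may be designed for the particular data set. Against monotone bounds, its competitive ratio is an absolute constant and **tends to 1** as the confidence increases, uniformly over schemes, queries and data sets. On sparse samples it is also competitive against every bound that does not decrease when a record is added, and for $L_q$ differences it is competitive against all valid bounds. For sparse samples we also construct a two-sided interval that is optimal on each data set up to a constant factor.

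## 1 Introduction

A sample is useful when it gives both an approximate answer and a guarantee on its accuracy. For queries that span several sampled instances, such as distances and similarities, a sampled item usually gives only partial information on its own contribution. Cohen [1] introduced the following model of this situation.

> A *monotone sampling scheme* on a data domain $\mathbf V$ assigns to each seed $u\in(0,1]$ a partition of $\mathbf V$, which becomes finer as $u$ decreases. The *outcome* for data $v$ consists of $u$ and the class $S^*(v,u)$ that contains $v$.

A data set is a list $D=(v_1,\dots,v_n)$ of items, sampled with independent uniform seeds. A query is a sum aggregate $F(D)=\sum_i f(v_i)$, where $f:\mathbf V\to[0,\infty)$.

The approach of [1, 3] is to estimate each $f(v_i)$ separately by a nonnegative unbiased estimator. Within this class, the L\* estimator dominates all monotone estimators. Its second moment on each $v$ is at most 4 times the least possible on $v$. The factor 4 was lowered in [2] by a different estimator.

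Unbiasedness and separate treatment of items are means to an accurate sum, and a procedure that gives them up might do much better. They also leave out queries that have no unbiased estimator of finite variance, and they do not by themselves supply error bars. We therefore study the following problem. Fix $0<\delta\le1/4$ and let $t=\ln(1/\delta)$.

> A *lower confidence bound* is any function $A$ of the whole sample. It is *valid* if $\Pr_D[A>F(D)]\le\delta$ for every $D$. Its *shortfall* on $D$ is $\operatorname{sh}(A,D)=\mathsf E_D\,(F(D)-A)^+$.
>
> A valid bound $A^*$ is *$c$-competitive* against a class if $\operatorname{sh}(A^*,D)\le c\operatorname{sh}(A,D)$ for every $D$ and every valid $A$ in the class.

As in variance competitiveness, the competitor may be tailored to $D$ but must meet the global requirement on all data. We call $A$ *monotone* if, for every $D$, it is non-increasing in each seed. That is, a finer measurement never weakens the guarantee.

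### Coordinated sampling and sparse samples

In coordinated PPS sampling, $v$ lists the weights of one key in several instances. An entry is retained when it is at least $\tau^*u$. Most keys have no retained entry and leave no trace in the sample.

To model this, suppose that $\mathbf V$ contains a null vector $0$ with $f(0)=0$. An item is *sampled* when $0\notin S^*(v,u)$, and $p(v)$ denotes the probability of this event. A sampled item produces a *record*, which consists of its key and its outcome. There are infinitely many keys, of which finitely many are non-null. In this *record model*, a bound is a function of the set of records. In particular, it does not see the seeds of unsampled keys.

The scheme is *$p$-sparse* if $p(v)\le p\le1/2$ for all $v$. A bound is *record-monotone* if adding a record never lowers it. This is the nonlinear counterpart of nonnegativity, and it is much weaker than monotonicity. For example, every non-decreasing function of nonnegative unbiased per-item estimates is record-monotone.

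### Contributions

Throughout, $O(\cdot)$ hides absolute constants only.

**The exponential L\* bound.** Let $G_{i,\lambda}$ be the L\* estimate of $e^{\lambda f(v_i)}$. We define

$$
A^*=\sup_{\lambda>0}\ \frac1\lambda\Big(\sum_i\ln G_{i,\lambda}-t\Big). \tag{1}
$$

We show that $A^*$ is always valid, with no correction for choosing $\lambda$ after seeing the sample (Section 3).

**Optimality among monotone bounds.** Our main result is that $A^*$ is $(1+O(t^{-1/4}))$-competitive against all monotone bounds (Section 5). There is no assumption on the scheme, the function $f$, the data or the number of items. The proof gives a formula for the optimal shortfall on each data set, up to the same factor.

**Competitiveness among record-monotone bounds.** For $p$-sparse schemes, $A^*$ is $(2+O(p+t^{-1/4}))$-competitive against all record-monotone bounds (Section 6). For a class of queries that includes the $L_q$ differences, it is competitive against all valid bounds. For general queries, we show that some restriction on the competitor is necessary.

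**Two-sided intervals.** For sparse schemes we add an upper endpoint. The resulting interval is within an absolute constant of optimal on every data set (Section 7). The competitor's upper endpoint is unrestricted.

**Related work.** Confidence bounds and tail inequalities for a single weighted sample appear in [4, 5, 6]. We know of no earlier optimality result for confidence bounds under general monotone sampling. Our benchmark follows Cai, Low and Xia [7], who construct intervals that are near-optimal at each individual monotone or convex regression function.

Our validity proof uses the demi-supermartingale method of Ming, Ramdas, Shen, Wang and Waudby-Smith [8]. They show that a product of e-values that are affine in a parameter can be optimized over that parameter in hindsight. Our factors are not affine, and we obtain the required inequality from the structure of L\*. The least favorable prior in Section 5 is an explicit instance of the duality between log-optimal e-values and reverse information projections [9, 10].

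## 2 Preliminaries

Bounds are assumed to be measurable in the seeds for each data set.

**The lower bound function.** For fixed $v$, let

$$\underline f(u)=\inf\{f(z):z\in S^*(v,u)\},\qquad \gamma(u)=f(v)-\underline f(u).$$

The *gap* $\gamma$ is non-decreasing. The outcome at seed $u$ determines $\underline f$ on $[u,1]$. Values at $0$ are defined as right limits. A subscript $i$ refers to the data $v_i$.

**The L\* operator.** For a bounded function $\varphi$ on $(0,1]$, put

$$
(L\varphi)(u)=\frac{\varphi(u)}u-\int_u^1\frac{\varphi(x)}{x^2}dx
=\varphi(u)+\int_u^1\frac{\varphi(u)-\varphi(x)}{x^2}dx .
$$

The L\* estimate of $f$ is $Y=L\underline f$. Thus $G_\lambda=L(e^{\lambda\underline f})$. The next lemma collects properties from [1].

**Lemma 2.1.** *Let $\varphi\ge0$ be bounded and non-increasing, and let $g=L\varphi$. Then $g$ is non-increasing, $\varphi(u)\le g(u)\le\varphi(u)/u$, and*

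$$\int_\rho^1 g(u)\,du=\rho\int_\rho^1\frac{\varphi(x)}{x^2}dx\qquad(0<\rho\le1), \tag{2}$$

$$\int_0^1 g(\max\{\rho,u\})\,du=\varphi(\rho)\qquad(0\le\rho\le1). \tag{3}$$

*Proof.* The first two claims follow from the two expressions for $L$. Both sides of (2) vanish at $1$ and have derivative $-g$ almost everywhere. Adding $\rho g(\rho)$ gives (3) for $\rho>0$. Letting $\rho\to0$ in (2) gives (3) for $\rho=0$. ∎

By linearity, (3) holds for every $\varphi$ of bounded variation. It also shows that $\mathsf EY=f(v)-\gamma(0)\le f(v)$.

We will use two elementary inequalities, valid for $y\ge0$:

$$y^2/2\le e^y-1-y, \tag{4}$$

$$2\ln(1+y)\le y+\frac y{1+y}. \tag{5}$$

## 3 The exponential L\* bound

**Example.** If $f(v)=w$ is revealed with probability $p$, and otherwise $\underline f=0$, then a sampled item has $G_\lambda=1+(e^{\lambda w}-1)/p$.

For the one-sided difference $f(w_1,w_2)=(w_1-w_2)^+$ under coordinated PPS sampling with $\tau^*=1$, put $w'=\max\{w_2,u\}$. When $w'<w_1$,

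$$G_\lambda=1+\lambda\int_{w'}^{w_1}\frac{e^{\lambda(w_1-x)}}x\,dx,$$

and otherwise $G_\lambda=1$.

For the analysis we normalize. Let

$$\Phi_\lambda=e^{-\lambda\gamma},\qquad g_\lambda=L\Phi_\lambda=e^{-\lambda f(v)}G_\lambda .$$

Define

$$
r_i(\lambda)=-\int_0^1\ln g_{i,\lambda}(u)\,du,\qquad r=\sum_i r_i,\qquad
\omega(D)=\inf_{\lambda>0}\frac{t+r(\lambda)}\lambda. \tag{6}
$$

**Lemma 3.1.** *For each $u$, the function $\lambda\mapsto\ln g_\lambda(u)$ vanishes at $0$, is concave, and has nonnegative third derivative. Each $r_i$ is nonnegative, convex, and continuously differentiable on $(0,\infty)$. Moreover,*

$$1+\lambda Y\le G_\lambda\le e^{\lambda Y}. \tag{7}$$

*Proof.* We have $\ln g_\lambda(u)=-\lambda\gamma(u)+\ln(1+\psi(\lambda))$, where

$$\psi(\lambda)=\int_u^1\big(1-e^{-\lambda(\gamma(x)-\gamma(u))}\big)\frac{dx}{x^2}.$$

Here $\psi(0)=0$, $\psi'\ge0$, $\psi''\le0$ and $\psi'''\ge0$. The function $\ln(1+\psi)$ inherits these four properties.

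Concavity gives $0\le\psi'/(1+\psi)\le1/\lambda$, so we may differentiate $r_i$ under the integral. Since $\int g_\lambda\le1$, Jensen's inequality gives $r_i\ge0$.

The derivative of $\ln G_\lambda$ at $\lambda=0$ is $Y$, which gives the upper bound in (7). For the lower bound, apply Lemma 2.1 to the nonnegative non-increasing function $e^{\lambda\underline f}-1-\lambda\underline f$. ∎

It follows that (1) is a concave maximization in the single variable $1/\lambda$, and that $\sum_i\underline f_i(u_i)\le A^*\le\sum_iY_i$. The bound $A^*$ is monotone by Lemma 2.1. In the record model, $G_\lambda=1$ for unsampled items and $G_\lambda\ge1$ for sampled ones. Hence $A^*$ depends only on the records and is record-monotone.

**Theorem 3.2.** *The bound $A^*$ is valid, and $\operatorname{sh}(A^*,D)\le(1+\delta/t)\,\omega(D)$. If the estimates $Y_i$ are unbiased, then also $\omega(D)\le\sqrt{2t\sum_i\operatorname{Var}Y_i}$.*

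*Proof.* Let $M_\lambda=\prod_i g_{i,\lambda}(u_i)$. Then $A^*>F(D)$ exactly when $M_\lambda>1/\delta$ for some $\lambda$.

Let $\lambda\le\lambda'$. Since $\Phi_{\lambda'}\le\Phi_\lambda$, equation (2) gives $\int_\rho^1g_{\lambda'}\le\int_\rho^1g_\lambda$ for every $\rho$. Therefore $\int hg_{\lambda'}\le\int hg_\lambda$ for every bounded non-decreasing $h\ge0$. Changing one factor of the product at a time, we obtain

$$\mathsf E[hM_{\lambda'}]\le\mathsf E[hM_\lambda] \tag{8}$$

for every bounded $h\ge0$ that is non-decreasing in each seed.

Fix $0=\lambda_0<\dots<\lambda_m$. Let $h_j$ be the indicator that $M_{\lambda_0},\dots,M_{\lambda_j}$ are all at most $1/\delta$. Each $M_\lambda$ is non-increasing in the seeds, so (8) applies to $h_j$ and gives

$$\mathsf E[h_{j+1}M_{\lambda_{j+1}}]+\delta^{-1}\mathsf E[h_j-h_{j+1}]\le\mathsf E[h_jM_{\lambda_{j+1}}]\le\mathsf E[h_jM_{\lambda_j}].$$

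Summing over $j$ and using $h_0=M_0=1$, we get $\Pr[h_m=0]\le\delta$. Let the grid increase to all positive rationals. Continuity in $\lambda$ then proves validity.

For fixed $\lambda$ we have $F(D)-A^*\le(t-\ln M_\lambda)/\lambda$. Markov's inequality gives $\mathsf E(\ln M_\lambda-t)^+\le\int_t^\infty e^{-x}dx=\delta$. Hence

$$\mathsf E(t-\ln M_\lambda)^+\le t+r(\lambda)+\delta,$$

which proves the bound on the shortfall.

Finally, the sign of the third derivative in Lemma 3.1 gives

$$\ln g_\lambda\ge\lambda(Y-f(v))+\tfrac{\lambda^2}2\big(L(\gamma^2)-(Y-f(v))^2\big).$$

If $Y$ is unbiased, then $\int L(\gamma^2)=\gamma(0)^2=0$. So $r_i(\lambda)\le\lambda^2\operatorname{Var}(Y_i)/2$, and optimizing over $\lambda$ proves the last claim. ∎

## 4 A change of measure

Our lower bounds replace $D$ by a random data set whose query value differs from $F(D)$ but whose sample looks similar. The expected difference may come from rare changes in a few heavy items, so it need not be concentrated. The next lemma handles this by accounting for each item separately.

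We use two settings of the parameters.

| Setting | $\eta$ | $s$ | $s_1$ | $\sigma$ |
|---|---|---|---|---|
| coarse | $1/2$ | $t/200$ | $t/4$ | $t/200$ |
| fine | $t^{-1/4}$ | $(1-2\eta)t$ | $(1-\eta)t$ | $t/\eta$ |

In both settings, let

$$\beta=1-\frac{4\sigma}{(s_1-s)^2}-\frac{e^{s_1}\delta}\eta .$$

The coarse setting has $\beta\ge1/20$ for all $t\ge\ln4$. The fine setting has $\beta=1-O(t^{-1/4})$. In Sections 5 and 6 we use the fine setting when $t$ exceeds a large absolute constant, and the coarse setting otherwise.

**Lemma 4.1.** *Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$ be finite products of probability measures with $P_i\ll Q_i$. Suppose that $\ell_i=\ln(dP_i/dQ_i)$ satisfy*

$$\sum_i\mathsf E_P\ell_i\le s,\qquad\sum_i\mathsf E_P\ell_i^2\le4\sigma. \tag{9}$$

*Let $0\le W_i\le\Delta_i$ be bounded functions of coordinate $i$. Let $Z$ be a random variable on the product space, and put $\Delta=\sum_i\Delta_i$. Suppose that for each $i$,*

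$$\mathsf E_{P_i\times Q_{-i}}\big[W_i\mathbf 1\{Z<\Delta\}\big]\le\frac\delta\eta\,\mathsf E_PW_i, \tag{10}$$

*where $Q_{-i}=\prod_{j\ne i}Q_j$. Then $\mathsf E_PZ^+\ge\beta\sum_i\mathsf E_PW_i$.*

*Proof.* Let $\mathcal C_i$ be the event $\sum_{j\ne i}\ell_j\le s_1$. Each $\mathsf E_P\ell_j$ is nonnegative, so this sum has mean at most $s$. By Chebyshev's inequality, $\mathcal C_i$ fails with probability at most $4\sigma/(s_1-s)^2$. This event is independent of $W_i$.

On $\mathcal C_i$, the density of $P$ with respect to $P_i\times Q_{-i}$ is at most $e^{s_1}$. Together with (10), this gives

$$\mathsf E_P[W_i\mathbf 1\{Z<\Delta\}]\le(1-\beta)\mathsf E_PW_i.$$

Now take expectations in $Z^+\ge\sum_iW_i\mathbf 1\{Z\ge\Delta\}$. ∎

The negative part of $\ell_i$ is always easy to bound. By (4) and $\mathsf E_Pe^{-\ell_i}\le1$,

$$\mathsf E_P(\ell_i^-)^2\le2\,\mathsf E_P[e^{-\ell_i}-1+\ell_i]\le2\,\mathsf E_P\ell_i. \tag{11}$$

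## 5 Optimality among monotone bounds

**Theorem 5.1.** *For every monotone sampling scheme, every $f\ge0$, every $D$ and every valid monotone bound $A$,*

$$\omega(D)\le\big(1+O(t^{-1/4})\big)\operatorname{sh}(A,D).$$

*Consequently, $A^*$ is $(1+O(t^{-1/4}))$-competitive against monotone bounds.*

The adversary replaces each $v_i$ by a vector that nearly minimizes $f$ on $S^*(v_i,\rho_i)$, for a random level $\rho_i$. Seeds below $\rho_i$ could expose the replacement, but raising them to $\rho_i$ can only lower a monotone bound. We choose the law of $\rho_i$ so that the raised seed has density exactly $1/g_{i,\lambda}$.

**Lemma 5.2.** *Fix $v_i$ and $\lambda>0$. There are probability measures $P_i\ll Q_i$ on pairs $0\le\rho\le u\le1$ with the following properties.*

1. *Under $P_i$, the seed $u$ is uniform. Under $Q_i$, we have $u=\max\{\rho,U\}$, with $U$ uniform and independent of $\rho$.*
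2. *$\mathsf E_{P_i}\gamma(\rho)=r_i'(\lambda)$.*
3. *$\mathsf E_{P_i}[\gamma(\rho)\mid u]$ is non-decreasing in $u$.*
4. *$\mathsf E_{P_i}\ell_i=\lambda r_i'(\lambda)-r_i(\lambda)$ and $\mathsf E_{P_i}\ell_i^2\le2\lambda r_i'(\lambda)$.*

*Proof.* Write $g=g_{i,\lambda}$ and $\Phi=\Phi_{i,\lambda}$. The function $1/g$ is bounded and non-decreasing. So is its average

$$N(x)=\frac1x\int_0^x\frac{du}{g(u)}.$$

Let $\nu$ be the measure on $[0,1]$ with $\nu([0,x])=N(x)$, including an atom $N(0+)$ at $0$. Let $\mu$ be the image of $\nu\times\text{Lebesgue}$ under $(\rho,U)\mapsto(\rho,\max\{\rho,U\})$. Then $\mu(u\le x)=xN(x)$, so the $u$-marginal of $\mu$ has density $1/g$. Define

$$dP_i=g(u)\,d\mu,\qquad dQ_i=\Phi(\rho)\,d\mu.$$

*Property 1.* The measure $P_i$ has a uniform $u$-marginal, so it is a probability measure. By (3), its $\rho$-marginal is $\Phi\,d\nu$. This is also the $\rho$-marginal of $Q_i$, which is therefore a probability measure of the stated form.

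*Property 2.* The function $\partial_\lambda\Phi=-\gamma\Phi$ has bounded variation, and $\partial_\lambda g=L(\partial_\lambda\Phi)$. By (3),

$$r_i'(\lambda)=-\int\partial_\lambda g\,d\mu=\int\gamma\Phi\,d\nu=\mathsf E_{P_i}\gamma(\rho).$$

*Property 3.* The conditional probability $P_i(\rho\le x\mid u)$ equals $1$ for $u\le x$ and $N(x)g(u)$ for $u>x$. It is non-increasing in $u$. Thus $\rho$ is stochastically increasing in $u$, and $\gamma$ is non-decreasing.

*Property 4.* We have $\ell_i=\ln g(u)+\lambda\gamma(\rho)$, which gives the mean. For the second moment, put

$$m(u)=\frac1{1-u}\int_u^1g,\qquad y(u)=\frac{g(u)}{m(u)}\ge1.$$

By (3), $\Phi(\rho)\ge\Phi(u)=ug(u)+(1-u)m(u)\ge m(u)$. Hence $\ell_i\le\ln y(u)$.

The derivative of $(1-u)\ln m(u)$ is $1-y-\ln m$. Since $\ln m$ is bounded, integration gives $\int_0^1\ln m=\ln m(0)-\int_0^1(y-1)$. Using $m(0)\le1$ and (4), we obtain

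$$r_i(\lambda)=-\ln m(0)+\int_0^1(y-1-\ln y)\,du\ \ge\ \frac12\int_0^1\ln^2y\,du.$$

So $\mathsf E_{P_i}(\ell_i^+)^2\le2r_i(\lambda)$. Adding (11) completes the proof. ∎

*Proof of Theorem 5.1.* If $r\equiv0$, then $\omega(D)=0$. Otherwise $\lambda r'(\lambda)\ge r(\lambda)\to\infty$ by convexity. Both $\lambda r'$ and $\lambda r'-r$ are continuous, and both tend to $0$ as $\lambda\to0$ because $r'\le F(D)$. We can therefore choose $\lambda$ such that

$$\lambda r'-r\le s,\qquad\lambda r'\le\sigma,$$

with equality in at least one of the two.

If the first is an equality, then $r'=(s+r)/\lambda\ge(s/t)\omega(D)$. If the second is, then $r'=\sigma/\lambda$ and $\omega(D)\le(t+\sigma)/\lambda$. In either case,

$$r'(\lambda)\ge\min\Big\{\frac st,\frac\sigma{t+\sigma}\Big\}\,\omega(D). \tag{12}$$

Take the measures of Lemma 5.2, which satisfy (9). Write $A(D,u)$ for the value of $A$ on data $D$ with seed vector $u$, and set

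$$Z=F(D)-A(D,u),\qquad\Delta_i=\gamma_i(\rho_i),\qquad W_i=\Delta_i\mathbf 1\{u_i>\eta\}.$$

Property 1 gives $\mathsf E_PZ^+=\operatorname{sh}(A,D)$. Properties 2 and 3 give $\sum_i\mathsf E_PW_i\ge(1-\eta)r'(\lambda)$.

It remains to verify (10). Under $P_i\times Q_{-i}$, condition on all the $\rho_j$ and on a value $u_i>\eta$. For $j\ne i$ we have $u_j=\max\{\rho_j,U_j\}$, with independent uniform $U_j$. Let $U_i$ be one more independent uniform seed.

Fix $0<\varepsilon<\eta$. For every $j$, choose

$$z_j\in S^*(v_j,\max\{\rho_j,\varepsilon\})\quad\text{with}\quad f(z_j)\le f(v_j)-\Delta_j+\varepsilon,$$

and let $D'=(z_1,\dots,z_n)$. Suppose that $U_j\ge\varepsilon$ for all $j\ne i$, and that $U_i\le u_i$. Then $D$ and $D'$ have the same outcomes at the seeds $u$, and $U\le u$ coordinatewise. By monotonicity,

$$A(D',U)\ge A(D',u)=A(D,u).$$

If also $Z<\Delta-n\varepsilon$, the right side exceeds $F(D')$. Validity on $D'$ therefore implies

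$$u_i\big(\Pr[Z<\Delta-n\varepsilon]-n\varepsilon\big)\le\delta.$$

Letting $\varepsilon\to0$ gives $\Pr[Z<\Delta]\le\delta/\eta$, which proves (10).

Lemma 4.1 now yields $\operatorname{sh}(A,D)\ge\beta(1-\eta)r'(\lambda)$. The theorem follows from (12) and Theorem 3.2. ∎

When $f$ is bounded, applying the theorem to $\sup f-f$ gives the same result for upper bounds that are non-decreasing in the seeds.

## 6 Competitiveness on sparse samples

From here on we work in the record model with a $p$-sparse scheme. Define

$$\bar r_i(\lambda)=\lambda f(v_i)-\mathsf E\ln(1+\lambda Y_i),\qquad\bar r=\sum_i\bar r_i,\qquad\bar\omega(D)=\inf_{\lambda>0}\frac{t+\bar r(\lambda)}\lambda.$$

By (7), $\omega(D)\le\bar\omega(D)$.

**Theorem 6.1.** *Let $c_{p,t}=\frac{2-p}{(1-p)^3}+O(t^{-1/4})$. Every valid record-monotone bound $A$ satisfies $\bar\omega(D)\le c_{p,t}\operatorname{sh}(A,D)$ for all $D$. Consequently, $A^*$ is $(2+O(p+t^{-1/4}))$-competitive against record-monotone bounds.*

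*Proof.* The adversary now hides its replacements by deleting records. We may assume $\bar r\not\equiv0$. Since $\bar r$ is continuous, convex and nonnegative, with $\bar r(0)=0$, we can choose $\lambda$ with $\bar r(\lambda)=(1-p)s$.

*The measures.* For each of the $n$ non-null items, coordinate $i$ is a pair $(R_i,T_i)$. Here $R_i\ge0$ is a threshold, and $T_i$ is either a record of $v_i$ or the empty symbol $\bot$.

Under $Q_i$, draw $R_i$ with $\Pr[R_i\ge y]=1/(1+\lambda y)$. Sample $v_i$ with an independent seed, and keep its record only if $Y_i\le R_i$. Under $P_i$, let $T_i$ have the law of the actual sample of $v_i$, and let $R_i$ given $T_i$ have the same law as under $Q_i$.

Put $p_i=p(v_i)$, $\theta=\lambda Y_i/(1+\lambda Y_i)$ and $\Theta=\mathsf E\theta\le p_i$. Then

$$\frac{dP_i}{dQ_i}=\begin{cases}1+\lambda Y_i&\text{on records},\\[2pt] \dfrac{1-p_i}{1-p_i+\Theta}\ \ge\ 1-p&\text{on }\bot.\end{cases}$$

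*Moments.* Let $k_i=\mathsf E[\ln(1+\lambda Y_i)-\theta]$. Since $-\ln(1-\theta)\ge\theta+\theta^2/2$, the Cauchy–Schwarz inequality gives $\Theta^2\le p_i\mathsf E\theta^2\le2p_ik_i$. Also $k_i\le\bar r_i(\lambda)$, by (5) and $\mathsf EY_i\le f(v_i)$. Using $\ln(1+x)\ge x-x^2/2$, we get

$$\mathsf E_P\ell_i\le k_i+\frac{\Theta^2}{2(1-p_i)}\le\frac{\bar r_i(\lambda)}{1-p}.$$

By (4), $\mathsf E_P(\ell_i^+)^2=\mathsf E\ln^2(1+\lambda Y_i)\le2\bar r_i(\lambda)$. Together with (11) and $s\le\sigma$, this proves (9).

*The change in the query.* Set

$$Z=F(D)-A(T),\qquad\Delta_i=f(v_i)-\int_0^1\min\{Y_i(u),R_i\}\,du,\qquad W_i=\Delta_i\mathbf 1\{T_i=\bot\}.$$

For each $y\ge0$ we have $\mathsf E_Q\min\{y,R_i\}=\ln(1+\lambda y)/\lambda$, so $\mathsf E_Q\Delta_i=\bar r_i(\lambda)/\lambda$. Whatever the value of $R_i$, the event $T_i=\bot$ has $Q_i$-probability at least $1-p$. Hence

$$\sum_i\mathsf E_PW_i\ge(1-p)^2\,\frac{\bar r(\lambda)}\lambda\ge\frac{(1-p)^3s}{t+(1-p)s}\,\bar\omega(D). \tag{13}$$

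*Verifying (10).* Condition on all the thresholds and on $T_i=\bot$. For each $j$, choose a seed $\rho_j$ with $Y_j(\rho_j)\le R_j$, within $\varepsilon$ of the infimum of such seeds. Such seeds exist because $Y_j(1)=0$. By (3),

$$\underline f_j(\rho_j)=\int_0^1\min\{Y_j(u),Y_j(\rho_j)\}\,du\le f(v_j)-\Delta_j.$$

Choose $z_j\in S^*(v_j,\rho_j)$ with $f(z_j)\le f(v_j)-\Delta_j+\varepsilon$, and let $D'=(z_j)$.

Except with probability $n\varepsilon$, every kept record has seed at least $\rho_j$. It is then also a record of $D'$ with the same seed. By record-monotonicity, $A(T)$ is at most the value of $A$ on the sample of $D'$. Validity on $D'$ gives $\Pr[Z<\Delta-n\varepsilon]\le\delta+n\varepsilon$, and letting $\varepsilon\to0$ proves (10).

The theorem follows from Lemma 4.1, inequality (13) and Theorem 3.2. ∎

### 6.1 Unrestricted competitors

Call $f$ *$K$-regular* if its L\* estimator is unbiased and $\mathsf EY^2\le Kf(v)^2/p(v)$ whenever $f(v)>0$. Here $K\ge1$.

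**Theorem 6.2.** *If $f$ is $K$-regular, then every valid bound $A$ satisfies $\bar\omega(D)\le\sqrt K\,c_{p,t}\operatorname{sh}(A,D)$. Thus $A^*$ is $O(\sqrt K)$-competitive against all valid bounds.*

*Proof.* Repeat the preceding proof with $Y_i$ replaced by $Y_i^0$, which equals $f(v_i)/p(v_i)$ when the item is sampled and $0$ otherwise. Let $r_i^0$ and $\omega^0$ denote the corresponding versions of $\bar r_i$ and $\bar\omega$.

Only the verification of (10) changes. If $\Delta_j>0$, the record of item $j$ is always deleted, and we take $z_j=0$. If $\Delta_j=0$, the record is always kept, and we take $z_j=v_j$. When $W_i>0$, item $i$ is of the first kind. So $T$ is exactly the sample of $D'$, and $F(D')\le F(D)-\Delta$. No monotonicity is needed, and we obtain $\omega^0(D)\le c_{p,t}\operatorname{sh}(A,D)$.

The function $\chi(y)=1-\ln(1+y)/y$ is increasing and concave, with $\chi(0)=0$. Apply Jensen's inequality to the probability density $Y_i/f(v_i)$. Writing $f_i=f(v_i)>0$, we get

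$$\bar r_i(\lambda)=\lambda\mathsf E[Y_i\chi(\lambda Y_i)]\le\lambda f_i\,\chi\Big(\frac{K\lambda f_i}{p_i}\Big)\le\sqrt K\lambda f_i\,\chi\Big(\frac{\sqrt K\lambda f_i}{p_i}\Big)=r_i^0(\sqrt K\lambda).$$

Hence $\bar\omega\le\sqrt K\,\omega^0$. ∎

**Example ($L_q$ differences).** Let $f(v)=(\max v-\min v)^q$ with $q>0$, under coordinated PPS sampling of entries in $[0,p\tau^*]$. Then $p(v)=\max v/\tau^*$. Put $q'=\max\{q,1\}$. For $u\le p(v)$,

$$\underline f(u)\ge\big(\max v-\max\{\min v,\tau^*u\}\big)^q\ge f(v)\Big(1-\frac u{p(v)}\Big)^q\ge f(v)\Big(1-\frac{q'u}{p(v)}\Big).$$

So L\* is unbiased, and the slope of the lower convex hull of $\underline f$ is at most $q'f(v)/p(v)$ in absolute value. Cohen [1] proves that $\mathsf EY^2$ is at most 4 times the integral of the squared slope of this hull. Hence $f$ is $4q'$-regular, and $A^*$ is $O(\sqrt{q'})$-competitive against all valid bounds.

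Theorem 6.2 cannot be extended to all queries, even by a different bound.

**Lemma 6.3.** *For every $\delta\le1/4$ and every $c$, there are a sparse scheme and a query for which no valid bound is $c$-competitive against all valid bounds.*

*Proof.* Let $n$ be large and $\mathbf V=\{0,a,b\}$, with $f(a)=1$ and $f(b)=0$. Both $a$ and $b$ are sampled when $u\le1/2$. They are distinguished from each other when $u\le n^{-1/2}$.

Fix $D\in\{a,b\}^n$ and put $w=n^{0.6}$. Define a bound that looks only at the keys where $D$ has value $a$. It outputs $F(D)-w$ if none of them is revealed to be $b$ and at least $F(D)/2-w/8$ of them are sampled. Otherwise it outputs $0$.

This bound can exceed $F(D')$ only if more than $w/2$ of those keys have value $b$ in $D'$, or more than $w/2$ are null. In the first case the test passes with probability at most $e^{-w/(2\sqrt n)}$. In the second it passes with probability at most $e^{-w^2/(32n)}$, by Hoeffding's inequality. So the bound is valid for large $n$. Hoeffding's inequality also shows that its shortfall on $D$ is $O(n^{0.6})$.

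Now let $A$ be any valid bound, and put $\epsilon=n^{-1/4}/20$. Consider two product priors on $\{a,b\}^n$, in which $a$ has probability $1/2$ and $1/2-\epsilon$ respectively. The laws of the two samples have relative entropy at most $4\epsilon^2\sqrt n=1/100$, and hence total variation distance below $1/10$.

Under the second prior, validity gives $A\le n/2-3\epsilon n/4$ with probability at least $3/4-o(1)$. Under the first prior, therefore, $F-A\ge\epsilon n/2$ with probability at least $1/2$. So $A$ has shortfall $\Omega(n^{3/4})$ on some $D\in\{a,b\}^n$. ∎

## 7 Two-sided intervals

An upper bound $H$, possibly infinite, is *valid* if $\Pr_D[H<F(D)]\le\delta$ for all $D$. Its *excess* is $\operatorname{ex}(H,D)=\mathsf E_D(H-F(D))^+$. An upper bound must allow for increases in the query that the sample is unlikely to expose. We measure these as follows.

Let $d(v,z)=\inf\{u:z\in S^*(v,u)\}$, the probability that the outcomes of $v$ and $z$ differ. This is a pseudometric bounded by $1/2$. For $B>0$, let

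$$f^B(v)=\sup_z\,[f(z)-B\,d(v,z)]$$

be the least $B$-Lipschitz majorant of $f$. Define

$$b_i(B)=f^B(v_i)-f(v_i),\qquad\omega^+(D)=\inf_{B>0}\Big(tB+\sum_ib_i(B)\Big),$$

where the sum includes the null keys.

Assume $f\not\equiv0$. Let $\tau$ be the least $B$ such that $f(z)\le Bp(z)$ for all $z$, with $\tau=\infty$ if there is none. For $B<\tau$ the sum above is infinite. For $B\ge\tau$ we have $f^B(0)=0$, and the sum is finite.

**Theorem 7.1.** *For every sparse scheme and every $f\ge0$, there is a valid upper bound $H^*$ with the following property. For every $D$, every valid record-monotone $A$ and every valid $H$,*

$$\operatorname{sh}(A^*,D)+\operatorname{ex}(H^*,D)=O\big(\bar\omega(D)+\omega^+(D)\big)=O\big(\operatorname{sh}(A,D)+\operatorname{ex}(H,D)\big).$$

*If $f$ is $K$-regular, the last bound holds for every valid $A$, with an additional factor $\sqrt K$.*

The interval $[A^*,H^*]$ contains $F(D)$ with probability at least $1-2\delta$, and the left side bounds its expected length. The theorem follows from Theorems 3.2, 6.1 and 6.2 and the next two lemmas.

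**Lemma 7.2.** *Every valid $H$ satisfies $\omega^+(D)=O(\operatorname{ex}(H,D))$.*

*Proof.* Take any $B$ with $2tB<\omega^+(D)$, so that $\sum_ib_i(B)>tB$. There are then finitely many keys $i$ and vectors $z_i$ such that $w_i=f(z_i)-f(v_i)>0$ and $d_i=d(v_i,z_i)$ satisfy

$$\sum_iw_i>B\Big(t+\sum_id_i\Big).$$

Let $\kappa=t/(400(t+\sum_id_i))$. Coordinate $i$ consists of a uniform seed $u_i$ and a bit $\xi_i$, which says whether $v_i$ is replaced by $z_i$. Under $Q_i$, the bit is Bernoulli$(\kappa)$ and independent of the seed. Under $P_i$, it is Bernoulli$(\kappa)$ when $u_i>d_i$ and is $0$ otherwise.

We use the coarse setting. Under $P_i$ we have $0\le\ell_i\le2\kappa\mathbf 1\{u_i\le d_i\}$, so (9) holds.

Let $W_i=\Delta_i=\xi_iw_i$. Let $Z$ be the value of $H$ on the sample of the modified data set, minus $F(D)$. Under $P$, this sample equals the sample of $D$.

The event $Z<\Delta$ says that $H$ fails on the modified data set. Under $P_i\times Q_{-i}$, given all the bits with $\xi_i=1$, the seeds are uniform conditioned on $u_i>d_i$. The failure probability is thus at most $2\delta$, which proves (10). By Lemma 4.1,

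$$\operatorname{ex}(H,D)\ge\frac1{20}\sum_i\kappa(1-d_i)w_i\ge\frac{tB}{16000}.$$

Taking the supremum over $B$ proves the claim. ∎

**Lemma 7.3.** *There is a valid $H^*$ such that $\operatorname{ex}(H^*,D)=O(\bar\omega(D)+\omega^+(D))$ for all $D$.*

*Proof.* If $\tau=\infty$, take $H^*=\infty$. Otherwise fix $B\ge\tau$. Let $\varphi_i$ be the lower bound function of $f^B$ at $v_i$. Extend $\varphi_i$, $\underline f_i$ and $Y_i$ by zero beyond $1$, and define

$$X_i(u)=\frac{\varphi_i(u)-\varphi_i(2u)}{u\ln2},\qquad\tilde Y_i=\frac{BY_i}{B+Y_i}.$$

The first is a continuous version of the J estimator of [3]. Both can be computed from the record, and both vanish for unsampled items. For a large absolute constant $C$, set

$$H_B=CtB+\sum_i(2X_i-\tilde Y_i),\qquad H^*=\inf_{B\in\{\tau,2\tau,4\tau,\dots\}}H_B.$$

*Moments.* Let $a_i=f(v_i)-\mathsf E\tilde Y_i$, $c_i=a_i+b_i$ and $c(B)=\sum_ic_i$. Both $a_i$ and $b_i$ are nonnegative and non-increasing in $B$. Since $a_i=\gamma_i(0)+\mathsf E[Y_i^2/(B+Y_i)]$, we have

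$$\mathsf E\tilde Y_i^2\le Ba_i,\qquad a_i\le2B\,\bar r_i(1/B), \tag{14}$$

where the second inequality uses (5).

Let $e_i(x)=f^B(v_i)-\varphi_i(x)$. The Lipschitz property gives $e_i(x)\le Bx$. Hence $0\le X_i(u)\le e_i(2u)/(u\ln2)\le3B$, and

$$\mathsf EX_i=\lim_{\varepsilon\to0}\frac1{\ln2}\int_\varepsilon^{2\varepsilon}\frac{\varphi_i(u)}u\,du=f^B(v_i).$$

By (3), $\varphi_i(x)\ge\underline f_i(x)\ge\int_x^\infty\tilde Y_i$. Therefore $e_i(x)\le\min\{Bx,c_i\}+\int_0^x\tilde Y_i$.

We now apply Hardy's inequality $\int_0^\infty(x^{-1}\int_0^xh)^2dx\le4\int_0^\infty h^2$ and the identity $\int_0^\infty\min\{B,c_i/x\}^2dx=2Bc_i$. They give

$$\mathsf EX_i^2\le\frac2{\ln^22}\int_0^\infty\frac{e_i(x)^2}{x^2}dx\le\frac2{\ln^22}\big(4Bc_i+8\,\mathsf E\tilde Y_i^2\big)\le50Bc_i.$$

So $2X_i-\tilde Y_i$ lies in $[-B,6B]$, has mean $f(v_i)+a_i+2b_i$, and has second moment at most $201Bc_i$.

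*Validity.* Bennett's inequality [11] implies the following. If independent variables are within $M$ of their means and have total variance at most $V$, then their sum falls $x$ below its mean with probability at most $(1+Mx/V)^{-x/(2M)}$.

Put $y=c(B)/B$. If $y=0$, then $H_B\ge F(D)$ almost surely. Otherwise we take $M=7B$, $V=201B^2y$ and $x=B(y+Ct)$ to get

$$\Pr[H_B<F(D)]\le\Big(1+\frac{y+Ct}{29y}\Big)^{-(y+Ct)/14}.$$

Doubling $B$ at least halves $y$. Each term with $y>1$ is at most $(30/29)^{-(y+Ct)/14}$, so these terms sum to $O((30/29)^{-Ct/14})$. For $C\ge29$, each term with $y\le1$ is at most $y\,(29/(Ct))^{Ct/14}$, so these terms sum to at most $2(29/(Ct))^{Ct/14}$. For a large enough absolute constant $C$, the total is at most $\delta$.

*Excess.* The moment bounds give

$$\operatorname{ex}(H_B,D)\le CtB+2c(B)+\sqrt{201Bc(B)}=O(tB+c(B)).$$

Choose $B_1$ so that $1/B_1$ nearly attains the infimum in $\bar\omega$, and $B_2\ge\tau$ that nearly attains the infimum in $\omega^+$. Round $\max\{B_1,B_2\}$ up to the grid. Monotonicity of $a_i$ and $b_i$, together with (14), proves the claim. ∎

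## 8 Conclusion

The two guarantees for L\* in [1], dominance among monotone estimators and competitiveness among nonnegative ones, both have counterparts for procedures that are biased and use the whole sample at once. A single bound, given by (1), attains both. For monotone bounds, (6) determines the optimal shortfall on every data set, up to a factor that tends to 1 at high confidence.

Three questions remain. First, the constants that our proofs give at moderate $\delta$ are large, and we have not optimized them. What is the best ratio at a fixed level such as $\delta=0.05$? Second, we assume independent seeds and a fixed scheme. Bottom-$k$ samples, whose thresholds depend on the other items, need an additional argument. Third, can the upper endpoint of Section 7 be replaced by one with a sharp constant?

## References

[1] E. Cohen. Estimation for monotone sampling: Competitiveness and customization. In *PODC*, 2014. arXiv:1212.0243.

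[2] E. Cohen. Variance competitiveness for monotone estimation: Tightening the bounds. arXiv:1406.6490, 2014.

[3] E. Cohen and H. Kaplan. What you can do with coordinated samples. In *RANDOM*, 2013. arXiv:1206.5637.

[4] M. Thorup. Confidence intervals for priority sampling. In *SIGMETRICS*, 2006.

[5] E. Cohen and H. Kaplan. Tighter estimation using bottom-k sketches. In *VLDB*, 2008.

[6] P. Bertail and S. Clémençon. Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes. arXiv:1610.03776, 2016.

[7] T. T. Cai, M. G. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, 41(2):722–750, 2013.

[8] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

[9] P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society, Series B*, 86(5), 2024.

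[10] M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53(3), 2025.

[11] G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.
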